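# An $\mathcal O(n\log n)$ Cutting Plane Algorithm for Structured Output Ranking by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blaschko, Mittal and Rahtu showed that a maximally violated constraint for structured output ranking with a complete preference graph can be found in $\mathcal O(n\log n)$ time. We give a short proof that needs no recursion, bipartite subroutine or search tree. We take running totals along two orderings of the sample and subtract, and every unwanted pair cancels. For margin rescaling this yields a closed form: the coefficient of a sample is its displacement under a stable sort. For slack rescaling it yields a repeated scan with two scalar accumulators. The argument covers arbitrary losses, including ties, and recovers the parallel bound and the bound for few loss values. We also derive the accompanying generalization bounds, with smaller constants.

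## 1 Introduction

A ranking SVM [9] imposes a constraint on each pair of samples with different labels. Structured output ranking [3, 16, 17] rescales this constraint by the difference between the losses of the two samples. Cutting plane training must repeatedly sum the violated constraints, of which there may be quadratically many.

For $n$ sorted samples with $R$ distinct labels, Joachims [11] computed the sum in $\mathcal O(nR)$ time. Rescaled losses were treated for bipartite preference graphs in [17], and for a small set of loss values in [16]. The main result of Blaschko, Mittal and Rahtu [3] is an $\mathcal O(n\log n)$ bound for complete preference graphs and arbitrary losses. They split the sample recursively at the median loss and call a bipartite algorithm at each split.

For ranking SVMs without rescaling, Airola et al. [2] had reached the same bound with order statistic trees, an approach developed further by Lee and Lin [13]. It extends to rescaled losses if sums of losses are stored alongside counts, for instance in a Fenwick tree [8]. Related sums in statistics are computed by merge sort [6, 12] or dyadic partial sums [10]. Each of these methods organizes the sample into a hierarchy of subsets in order to select the relevant pairs.

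Our proof (Section 3) sums over too many pairs, which is easy, and removes the excess with one subtraction. Two ingredients are borrowed. Counting pairs by comparing positions with those in a reference order is the idea of the Mann–Whitney rank-sum formula [14]. Stably partitioning a whole list by successive bits, most significant first, is the rearrangement used in the wavelet matrix of Claude et al. [7]. Our contribution is to combine them, so that no subsets or intervals have to be tracked. Section 4 treats the generalization bounds of [3] by the stability method of [1, 4], and Section 5 gives a worked example.

## 2 Structured Output Ranking

Sample $i\in\{1,\dots,n\}$ has a joint feature vector $\phi_i=\phi(x_i,y_i)$ in a Hilbert space $\mathcal H$, a structured output loss $\Delta_i$, and a current score $s_i=\langle w,\phi_i\rangle$. The complete preference graph has edge set
$$\mathcal E=\{(i,j):\Delta_i<\Delta_j\}.$$
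As in [3], samples of equal loss are not compared. Write $d_{ij}=\Delta_j-\Delta_i$, and put $c_{ij}=1$ for margin rescaling and $c_{ij}=d_{ij}$ for slack rescaling.

The one-slack objective minimizes $\lambda\Omega(w)+\xi$, where $\Omega$ is a regularizer, subject to one constraint for each $V\subseteq\mathcal E$:
$$\delta-\Big\langle w,\sum_i\alpha_i\phi_i\Big\rangle\le\xi,\qquad \alpha=\sum_{(i,j)\in V}c_{ij}(e_i-e_j),\qquad \delta=\sum_{(i,j)\in V}d_{ij}.\tag{1}$$
Here $e_i$ is the $i$th unit vector of $\mathbb R^n$. An edge $(i,j)\in V$ contributes
$$\underbrace{(s_j+\Delta_j)-(s_i+\Delta_i)}_{\text{margin rescaling}}\qquad\text{or}\qquad\underbrace{d_{ij}\,(s_j+1-s_i)}_{\text{slack rescaling}}\tag{2}$$
to the left side of the constraint. The constraint is therefore maximally violated when $V$ contains every edge with a positive contribution and none with a negative one. We call such a set $V$ *optimal*. A cutting plane iteration requires $(\alpha,\delta)$ for some optimal $V$.

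Let $R$ be the number of distinct losses. We assume $R\ge2$, since otherwise $\mathcal E$ is empty. Let $r_i\in\{0,\dots,R-1\}$ be the rank of $\Delta_i$ among the distinct losses, so that $(i,j)\in\mathcal E$ exactly when $r_i<r_j$. Arithmetic operations and comparisons have unit cost. A sort is *stable* if it preserves the order of items with equal keys.

## 3 $\mathcal O(n\log n)$ Cutting Plane Algorithm

---
**Algorithm 1** Maximally violated constraint for margin rescaling.

```
1  Sort the samples by increasing s_i + Δ_i.  Let p_i be the position of i.
2  Stably sort this list by decreasing Δ_i.   Let q_i be the position of i.
3  return α = q − p,  δ = −Σ_i α_i Δ_i
```
---
**Algorithm 2** Maximally violated constraint for slack rescaling. Each sample $i$ has two copies $i^t$, of types $t=0$ and $t=1$.

```
1  A = the 2n copies i^t, sorted by increasing s_i + t
2  B = A with the copies of type 1 moved stably to the front
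3  z = Scan(A) − Scan(B)
4  return α_i = z(i^0) − z(i^1) for all i,  δ = Σ_i z(i^0)

   Scan(L):
5    v = 0
6    for b = ⌈log₂ R⌉ − 1 down to 0
7      N = D = 0
8      for each i^t in L, in order, such that bit b of r_i equals t
9        v(i^t) += N·Δ_i − D;   N += 1;   D += Δ_i
10     move the copies whose r_i has bit b equal to 0 stably to the front of L
11   return v
```
---

In line 1 of either algorithm, ties may be broken arbitrarily.

**Theorem 1.** *For arbitrary losses and scores, Algorithms 1 and 2 return a maximally violated constraint for the complete preference graph, under margin and slack rescaling respectively. They use $\mathcal O(n\log n)$ time and $\mathcal O(n)$ memory.*

*Proof. Margin rescaling.* Let $V$ consist of the edges $(i,j)\in\mathcal E$ with $p_i<p_j$. By (2), $V$ is optimal. Its elements are exactly the pairs that the stable sort reverses. The position of $i$ therefore increases by one for each $(i,j)\in V$ and decreases by one for each $(j,i)\in V$. Thus $q-p=\sum_V(e_i-e_j)=\alpha$, and $-\sum_i\alpha_i\Delta_i=\sum_Vd_{ij}=\delta$.

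*Slack rescaling.* Let $V$ consist of the edges $(i,j)\in\mathcal E$ such that $i^0$ precedes $j^1$ in $A$. By (2), $V$ is optimal.

Run the two scans side by side. In a given round, call the copies selected in line 8 *active*. They are the same in both lists. By line 9, an active copy of $j$ receives $\Delta_j-\Delta_i$ for each active copy of a sample $i$ that precedes it. Hence a pair of copies can contribute to $z$ only when both are active and the pair is *crossed*, meaning that the two lists order it differently.

Initially, the crossed pairs are the pairs $i^0,j^1$ with $i^0$ before $j^1$ in $A$. Line 10 preserves the order of two copies with equal bits, and puts two copies with unequal bits in the same order in both lists. So it creates no crossing, and it removes a crossing precisely when the bits first differ. But $i^0$ and $j^1$ are both active exactly when the current bits of $r_i$ and $r_j$ are $0$ and $1$. An initially crossed pair can thus contribute only at the most significant bit where $r_i$ and $r_j$ differ, and it does so exactly when $r_i<r_j$.

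The contributing pairs are therefore those with $(i,j)\in V$, once each. Such a pair adds $d_{ij}$ to $v(j^1)$ in the first scan and $-d_{ij}$ to $v(i^0)$ in the second. Subtracting,
$$z(i^0)=\sum_{j:(i,j)\in V}d_{ij},\qquad z(j^1)=\sum_{i:(i,j)\in V}d_{ij},$$
so line 4 returns the coefficients in (1).

*Cost.* Algorithm 1 makes two sorts. Algorithm 2 makes two sorts, one of them to obtain the ranks, followed by $\mathcal O(\log R)$ passes over lists of length $2n$, and $R\le n$. Both store a constant number of arrays of length $\mathcal O(n)$. ∎

### 3.1 Complexity

Two refinements are stated in [3], and both follow from the form of the algorithms.

The first concerns few loss values. Once the ranks and the order in line 1 are available, Algorithm 2 takes $\mathcal O(n\log R)$ time. Algorithm 1 then takes only $\mathcal O(n)$ time for any $R$, because line 2 can append each sample to bucket $r_i$ and concatenate the buckets in decreasing order.

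The second is $\mathcal O(n)$ time on $P=\lceil\log_2n\rceil$ processors. A round of Scan amounts to three prefix sums: $N$, $D$, and the count of zero bits, which determines the new positions in line 10. Cut the list into $P$ nearly equal pieces, total each piece, accumulate the $P$ totals, and rescan each piece from its offset. This takes $\mathcal O(n/P+P)$ time per round and $\mathcal O(n+\log^2n)=\mathcal O(n)$ in all. To sort, first sort the pieces independently in $\mathcal O((n/P)\log n)=\mathcal O(n)$ time, then merge them in pairs. The times of the merging stages form a geometric series with sum $\mathcal O(n)$. All remaining steps are linear on one processor.

## 4 Generalization Bounds

The results of this section are independent of Theorem 1. The method is that of Bousquet and Elisseeff [4], adapted to ranking by Agarwal and Niyogi [1]. Working directly with $w$ lets one calculation replace the score stability bound, the case analysis for loss stability, and the separate treatment of the two rescalings in [3].

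Let $\mathcal S=(Z_1,\dots,Z_n)$, $n\ge2$, consist of independent copies of $Z=(\phi,\Delta)$, where $\|\phi\|\le\kappa$ and $0\le\Delta\le\sigma$. For a pair $Z,Z'$, put $d=|\Delta'-\Delta|$ and $\mu=\operatorname{sign}(\Delta'-\Delta)\langle w,\phi-\phi'\rangle$. The ranking risk, taken over an independent pair, is
$$\mathcal R(w)=\mathbb E\big[d\,\big(\mathbf 1(\mu<0)+\tfrac12\mathbf 1(\mu=0)\big)\big].$$

For margin rescaling let $\ell=(d-\mu)_+$ and $\rho=1$. For slack rescaling let $\ell=d(1-\mu)_+$ and $\rho=\sigma$. The rescaled ramp loss $\ell_r=\min(\ell,d)$ lies between the integrand of $\mathcal R$ and $\sigma$. Both $\ell$ and $\ell_r$ are $\rho$-Lipschitz in $\mu$, hence $K$-Lipschitz in $w$ with $K=2\rho\kappa$. Write $\hat{\mathcal R}_\ell(w;\mathcal S)$ and $\hat{\mathcal R}_{\ell_r}(w;\mathcal S)$ for their averages over the $\binom n2$ pairs in $\mathcal S$.

We use McDiarmid's inequality [15] in the following form. If a function $G$ of $n$ independent variables changes by at most $c$ when any one variable is replaced, then $G\le\mathbb EG+c\sqrt{n\ln(1/\eta)/2}$ with probability at least $1-\eta$.

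**Theorem 2 (Generalization Bound for Both Rescalings).** *Let $\lambda>0$ and let $w_{\mathcal S}$ minimize $J_{\mathcal S}(w)=\hat{\mathcal R}_\ell(w;\mathcal S)+\lambda\|w\|^2$. For $0<\eta<1$, with probability at least $1-\eta$,*
$$\mathcal R(w_{\mathcal S})\le\hat{\mathcal R}_{\ell_r}(w_{\mathcal S};\mathcal S)+\frac{16\rho^2\kappa^2}{\lambda n}+\Big(\frac{8\rho^2\kappa^2}{\lambda}+\sigma\Big)\sqrt{\frac{2\ln(1/\eta)}{n}}.\tag{3}$$

*Proof.* Let $\mathcal S,\mathcal S'$ differ in one sample, with minimizers $w,w'$. Since $\ell$ is convex in $w$, we have $J_{\mathcal S}(w')-J_{\mathcal S}(w)\ge\lambda\|w-w'\|^2$, and likewise with the roles exchanged. The two objectives differ in a fraction $2/n$ of the pairs, so adding these inequalities gives
$$2\lambda\|w-w'\|^2\le(J_{\mathcal S}-J_{\mathcal S'})(w')-(J_{\mathcal S}-J_{\mathcal S'})(w)\le\frac{4K}{n}\|w-w'\|.$$
Replacing one training sample thus changes the ramp loss on any fixed pair by at most $\beta=2K^2/(\lambda n)$. It follows that
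$$G(\mathcal S)=\mathbb E_{Z,Z'}\,\ell_r(w_{\mathcal S};Z,Z')-\hat{\mathcal R}_{\ell_r}(w_{\mathcal S};\mathcal S)$$
changes by at most $2\beta+2\sigma/n$.

Let $\mathcal S''$ be $\mathcal S$ with $Z_1,Z_2$ replaced by fresh independent samples. By symmetry,
$$\mathbb EG=\mathbb E\big[\ell_r(w_{\mathcal S''};Z_1,Z_2)-\ell_r(w_{\mathcal S};Z_1,Z_2)\big]\le2\beta.$$
McDiarmid's inequality now gives $G\le2\beta+(n\beta+\sigma)\sqrt{2\ln(1/\eta)/n}$ with probability at least $1-\eta$. Since the expected ramp loss bounds $\mathcal R$, and $\beta=8\rho^2\kappa^2/(\lambda n)$, this proves (3). ∎

Theorems 2 and 3 of [3] follow, as they have the constants $32$ and $16$ where (3) has $16$ and $8$.

## 5 Worked Example

Take $\Delta=(0,1,3)$ and $s=(0,2,\tfrac12)$. The ranks in binary are $00,01,10$.

Under margin rescaling all three edges are violated. Algorithm 1 finds $p=(1,2,3)$ and $q=(3,2,1)$, and returns $\alpha=(2,0,-2)$ and $\delta=6$.

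Under slack rescaling the violated edges are $(1,2)$ and $(1,3)$, with weights $1$ and $3$. The two lists are
$$A=(1^0,3^0,1^1,3^1,2^0,2^1),\qquad B=(1^1,3^1,2^1,1^0,3^0,2^0),$$
and two rounds produce the following totals.

| | $1^0$ | $2^0$ | $3^0$ | $1^1$ | $2^1$ | $3^1$ |
|---|---|---|---|---|---|---|
| Scan($A$) | 0 | −1 | 5 | 0 | 1 | 3 |
| Scan($B$) | −4 | −1 | 5 | 0 | 0 | 0 |
| $z$ | 4 | 0 | 0 | 0 | 1 | 3 |

The unwanted totals at $2^0$ and $3^0$ cancel. Algorithm 2 returns $\alpha=(4,-1,-3)$ and $\delta=4$, in agreement with (1).

## 6 Discussion

A complete proof along the lines of [3] must verify a bipartite algorithm, pass sorted indices to subproblems, handle ties at the median, and solve a recurrence. A proof along the lines of [2, 13] must verify the updates and queries of a tree, and then the invariants of the sweeps that use it. A wavelet matrix query [7] must follow the endpoints of an interval from level to level. Theorem 1 replaces these steps with one observation about how a stable rearrangement orders two items.

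For margin rescaling, the logarithmic number of levels disappears altogether. A similar formula for slack rescaling would have consequences beyond ranking. Given a permutation $\pi$ of $\{1,\dots,m\}$, create for each $k$ two samples $k,k'$ with losses $k$ and $k+\tfrac12$ and common score $2\pi(k)$. The sorted orders can be read from $\pi$ in linear time. Let $h_k$ count the indices $l$ with $(l-k)(\pi(l)-\pi(k))>0$.

By (1), $\alpha_i$ is the sum of $\Delta_j-\Delta_i$ over the samples $j$ joined to $i$ by a violated edge. The samples $k,k'$ are so joined to each other and to the same $2h_k$ further samples, which gives $\alpha_k-\alpha_{k'}=h_k+1$. Since $\pi$ has $\binom m2-\frac12\sum_kh_k$ inversions, a slack rescaling algorithm that is linear after sorting would count inversions in linear time. The best bound known to us for that problem is $\mathcal O(m\sqrt{\log m})$ [5].

The cancellation in Algorithm 2 is exact in the arithmetic model of Section 2. We have not studied its rounding behavior or measured running times.

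## 7 Conclusions

The $\mathcal O(n\log n)$ bound for structured output ranking follows from comparing two orderings of the sample. Margin rescaling needs only a difference of positions, and slack rescaling needs only a difference of running totals. The same algorithms give the refinements for few loss values and for parallel computation, and a single stability calculation gives both generalization bounds.
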